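\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Delegating Pandora's Box under Every Downward-Closed Constraint\\ with Shared Costs, Lotteries, and Any Positive Discount}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the delegated Pandora's box problem, a principal asks a self-interested agent to carry out a costly search for a feasible set of elements. The known constant-factor mechanisms for this problem come from online selection algorithms, which cannot give a constant for general downward-closed constraints. We show that this barrier disappears if the principal can split the probing costs with the agent, can offer lotteries, and receives an arbitrarily small discount on costs. For every downward-closed constraint and every discount $\delta>0$, some mechanism earns an $\Omega(\delta^{32})$ fraction of the principal's optimal undiscounted, non-delegated utility. The fraction does not depend on the constraint, the number of elements, or the distributions. We assume additive utilities, known independent distributions of finite support, an agent whose expected value for each element exceeds its cost, and tie-breaking in favor of the principal. The main construction uses lotteries to charge the agent for the value of their own proposal, which makes them indifferent to how the search goes. A decoupling inequality shows that when too few elements are available to collect this charge, a non-adaptive search suffices. We also show that no constant is possible, even with lotteries, if the agent must pay a fixed positive share of every cost. The general problem without a discount remains open.
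\end{abstract}

\section{Introduction}

We study whether a costly search can be delegated at a constant-factor loss, whatever the combinatorial structure of the decision. When search is free, Banihashem et al.~\cite{BHKS} showed that this is possible for every downward-closed constraint. When search is costly, it has been known only for constraints with good online selection algorithms. We remove that restriction, for a principal who may share costs and use lotteries and who obtains a small discount by delegating.

The framework goes back to Kleinberg and Kleinberg~\cite{KK}. For a concrete picture, think of a foundation (the \emph{principal}) that hires a consultancy (the \emph{agent}) to assess projects (the \emph{elements}) and recommend a portfolio. Each assessment (a \emph{probe}) costs money, only some portfolios are feasible, and the two parties value projects differently. The foundation commits in advance to the recommendations it will accept. It would like to do nearly as well as if it ran the assessments itself, that is, as if it solved a combinatorial version~\cite{Singla} of Weitzman's Pandora's box problem~\cite{Weitzman}.

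Bechtel, Dughmi and Patel~\cite{BDP} formulated this problem and examined three rules for dividing the bill.
\begin{itemize}
\item In the \emph{standard model}, the agent bears a fixed positive share. They obtain a constant factor for matroids with binary outcomes, and rule one out for general distributions.
\item In the \emph{free-agent model}, the agent pays nothing. If the constraint has a $\beta$-selectable greedy online contention resolution scheme (OCRS)~\cite{FSZ}, they obtain a factor $\beta$ once a fraction $1-\beta$ of every cost is waived.
\item In the \emph{shared-cost model}, the principal chooses the agent's share of each cost. The same OCRS gives a factor $\beta/2$ with no discount.
\end{itemize}
They ask whether their results extend to other downward-closed constraints, and whether lotteries help. Their reductions cannot reach all such constraints. An OCRS implies a prophet inequality, and downward-closed prophet inequalities on $n$ elements can lose a factor of nearly $\log^2 n$~\cite{RS,Zhang}. The mechanisms for free search do not apply either, since they do nothing to control how much the agent probes.

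\subsection*{Our Models and Results}

We combine three notions from~\cite{BDP}: shared costs, lottery mechanisms, and discounted-cost approximation. Section~\ref{sec:model} gives the definitions.

\begin{theorem}\label{thm:main}
Consider a delegated Pandora's box instance with any downward-closed constraint, independent finitely supported distributions, and $\E[Y_i]>c_i$ for every element $i$, where $Y_i$ is the agent's value and $c_i$ is the cost. Let the agent break ties in favor of the principal. For every $\delta\in(0,1]$, some shared-cost lottery mechanism for the costs $(1-\delta)c_i$ gives the principal at least a
\[
\tfrac12\,(\delta/200)^{32}
\]
fraction of their optimal non-delegated utility at the costs $c_i$.
\end{theorem}

Thus an agent who searches one percent more cheaply than the principal is enough for a guarantee that is uniform over all downward-closed constraints. To our knowledge, no such guarantee was known for any fixed discount below $1$. The discount can be dropped if the agent's expected values exceed the costs by a constant factor and an optimal search spends at most a constant multiple of its net utility (Corollary~\ref{cor:nodiscount}). Lotteries and discounts do not rescue the standard model (Proposition~\ref{prop:standard}).

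Theorem~\ref{thm:main} is qualitative. Its constant is very small, we have not optimized the exponent, and we make no claim about computation. We do not know whether the lotteries or the discount are necessary.

The central construction is a way to charge the agent for a proposal, although the model has no transfers. Call an element a \emph{neighbor} if it can be added to a nearly best solution found by the search. The principal offers a lottery over such solutions, each extended by a different neighbor, which we call its \emph{stamp}. To collect the whole lottery the agent must probe every stamp, and the weights are chosen so that these probes cost the agent exactly what the lottery is worth. The agent then has nothing to gain by steering or prolonging the search, even when the search discards most of the valuable outcomes it sees. The stamps need not be compatible with each other, which is why no structure is required of the constraint.

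There are two main ways for this construction to fail. The agent's values may be too large to charge away, in which case the agent can be made to pay for a search. Or the neighbors may be too cheap in total. In that case our decoupling inequality (Lemma~\ref{lem:decouple}) produces a cheap \emph{fixed} set that often contains a good solution, and the principal can afford to have all of it probed.

\subsection*{Additional Discussion of Related Work}

Bechtel and Dughmi~\cite{BD} studied delegation with combinatorial constraints and no probing costs, including menus of lotteries. For free search under downward-closed constraints, Abdi et al.~\cite{ABHM} improved the constant of~\cite{BHKS} to $29/70$ and showed that a single threshold on total value gives $3/10$. Our deterministic mechanisms use thresholds of that kind. Hajiaghayi et al.~\cite{HKMS} consider a different cost, which the principal pays to verify a report.

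Pricing a probe so that the agent breaks even is the idea behind~\cite[Theorem~6.1]{BDP}, and it resembles the amortization of Kleinberg, Waggoner and Weyl~\cite{KWW}. In~\cite{BDP} each element pays for its own value, which requires immediate selection. Here a stamp pays for a whole solution. Stamps play the part of money burning, a familiar instrument in delegation~\cite{AE}, but they must be built from the elements of the instance. Our decoupling proof uses symmetrization with an independent copy~\cite{dlPG}. Extracting a non-adaptive set from an independent run of an adaptive policy is standard in work on adaptivity gaps~\cite{BSZ}.

\section{Preliminaries}

\subsection{Pandora's Box}

There is a set $E$ of $n$ elements and a downward-closed family $\I\subseteq 2^E$ of feasible sets. Element $i$ has a cost $c_i\ge0$ and a random pair $(X_i,Y_i)$ of nonnegative values, for the principal and the agent respectively. The pairs have finite support and are independent across elements. Within a pair, any correlation is allowed. For numbers $a_i$ indexed by elements we write $a(S)=\sum_{i\in S}a_i$.

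A \emph{policy} probes elements adaptively, each at most once, and learns their pairs. If it probes $P$ and selects a feasible $S\subseteq P$, its non-delegated utility is $\E[X(S)-c(P)]$. We write $\opt(c)$ for the maximum of this quantity, which a deterministic policy attains.

We often use the following form of Wald's identity. Suppose that just before probing $i$, a policy fixes a function $g_i$, which may depend on the history and may be zero. Let $\bar g_i$ be the mean of that function under the distribution of $(X_i,Y_i)$. An unprobed pair is independent of the history, so
\begin{equation}\label{eq:wald}
\E\Big[\sum_{i\in P}g_i(X_i,Y_i)\Big]=\E\Big[\sum_{i\in P}\bar g_i\Big].
\end{equation}

\subsection{Simulated Probes}\label{sec:sim}

A policy can replace a probe by a free private sample from the same distribution, provided it does not select that element. Hence, for a partition $E=E_1\cup E_2$, the optimum on $E$ is at most the optimum on $E_1$ plus the optimum on $E_2$: simulate one part and keep the selected elements of the other. In particular, by~\eqref{eq:wald}, deleting the elements whose expected value is at most their cost leaves the optimum unchanged.

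\begin{definition}[Thinned run]
Let $\eta\in(0,1)$. Put each element in a set $A$ independently with probability $\eta$. The \emph{hybrid realization} consists of the true pairs on $A$ and independent samples outside $A$. An \emph{$\eta$-thinned run} of a policy executes it on the hybrid realization, and really probes only the elements of $A$ that the policy requests.
\end{definition}

The hybrid realization has the original product distribution and is independent of $A$. Given $A$ and the hybrid realization, the true pairs outside $A$ are independent and have their original distributions.

\section{Delegation Model}\label{sec:model}

An \emph{outcome} is a triple $(i,x,y)$ with $(x,y)$ in the support of $(X_i,Y_i)$. A \emph{solution} is a set of outcomes of distinct elements that form a feasible set. Its value to either player is the sum of that player's coordinates. When the outcomes are clear, we identify a solution with its set of elements. Both players know the constraint, the costs and the distributions.

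\subsection{Shared Costs and Lottery Mechanisms}

A \emph{mechanism} consists of shares $c_i'\in[0,c_i]$ and a finite menu $\mathcal R$ of lotteries over solutions. After it is announced, the agent probes adaptively. A probe of $i$ costs the agent $c_i'$ and the principal $c_i-c_i'$. The agent then abstains or names a lottery in $\mathcal R$, from which one solution is drawn. That solution is implemented if the agent has observed all of its outcomes. Otherwise nothing is implemented.

This is the notion of lottery in~\cite[Section~3.2]{BD} and~\cite[Appendix~A]{BDP}. Only the drawn solution is checked. The agent may name a lottery that mentions unobserved outcomes, and the principal cannot demand a record of the search. A mechanism is \emph{deterministic} if each lottery is a single solution, which we then call \emph{acceptable}.

A \emph{best response} maximizes the agent's expected value minus expected payments. Among best responses, the agent uses one that is best for the principal. The shared-cost theorem of~\cite{BDP} also relies on this convention. To bound the principal's utility from below, it therefore suffices to exhibit one good best response, which may be randomized.

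The agent gains nothing by probing an element that the menu does not mention, since that probe can be simulated. So a guarantee achieved on a subset of the elements is also achieved on the whole instance.

\subsection{Delegation Gap}

Following~\cite{BDP}, a mechanism for the costs $(1-\delta)c$ is an \emph{$(a,\delta)$-factor strategy} if it gives the principal expected utility at least $a\cdot\opt(c)$. The \emph{delegation gap} of a family of instances at discount $\delta$ is the best $a$ that can be achieved on all of them. As in~\cite{BDP}, instances are required to satisfy $\E[Y_i]>c_i$.

\section{Tools for Delegation}

This section gives two ways to predict the agent's behavior, followed by the decoupling inequality.

\subsection{Exhaustive Search}

An agent does not give up while some remaining probe is free or profitable on its own.

\begin{lemma}\label{lem:exhaust}
Consider a deterministic mechanism whose acceptable solutions use only elements of a set $B$. Suppose that each $i\in B$ satisfies
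\[
c_i'=0\qquad\text{or}\qquad c_i'<\E\big[Y_i\,\one\{\{(i,X_i,Y_i)\}\text{ is acceptable}\}\big].
\]
Then some best response probes only in $B$ and implements an acceptable solution whenever the true realization contains one.
\end{lemma}

\begin{proof}
Take a deterministic best response that probes only in $B$. Consider a history of positive probability at which it ends without an acceptable solution. Every element satisfying the second condition has been probed. Otherwise, probing it and proposing it when acceptable would be a strict improvement. The remaining elements of $B$ are therefore free to the agent, who loses nothing by probing them all and proposing an acceptable solution if there is one.
\end{proof}

\subsection{Balanced Lotteries}

Assign a \emph{credit} $h_i(\omega)\ge0$ to each outcome $\omega$ of each element $i$, with $\E[h_i]\le c_i$. The agent will buy credits at their expected value and redeem them through the lottery.

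\begin{definition}
A lottery is \emph{balanced} if it has the following form for some $K\subseteq E$. For each $i\in K$ it draws, with probability $w_i$, a solution $T_i$ that contains an outcome $\omega_i$ of $i$ and satisfies
\[
w_i\,Y(T_i)=h_i(\omega_i).
\]
With the remaining probability it draws the empty solution.
\end{definition}

\begin{lemma}\label{lem:credit}
Suppose that a policy always ends by naming one of finitely many balanced lotteries. Suppose also that the named lottery uses only observed outcomes, and that its set $K$ includes every probed element whose observed credit is positive. Then the policy is a best response to the mechanism that offers these lotteries and sets $c_i'=\E[h_i]$.
\end{lemma}

\begin{proof}
Let the agent follow any policy and name any lottery on the menu. The solution $T_i$ can be implemented only if the agent probed $i$ and saw $\omega_i$, and it then contributes at most $h_i(\omega_i)$ to the agent's expected value. So the lottery is worth at most the sum of the observed credits. By~\eqref{eq:wald}, this sum has the same expectation as the agent's payments. No policy has positive utility, and the given policy has utility exactly zero.
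\end{proof}

\subsection{Decoupling an Adaptive Search}

The last part of a good solution is compatible with its first part. If few elements are compatible with the partial solutions that a search finds, then those few elements must contain substantial value. They are chosen adaptively, however, and the time at which the eventual solution's first part is complete need not be a stopping time. The next lemma replaces them by a fixed set.

Let $x_i\in[0,\eps]$ be a function of the outcome of $i$, and put
\[
f(B)=\max\{x(S):S\subseteq B,\ S\in\I\}.
\]
Fix a deterministic policy. Let $P_t$ be the set of its first $t$ probes, held constant after it stops, and let $P=P_n$. For $v>0$ define
\[
N_t(v)=\{i\in E:\ S\cup\{i\}\in\I\text{ for some }S\subseteq P_t\text{ with }x(S)\ge v\}.
\]

\begin{lemma}\label{lem:decouple}
For every nonempty downward-closed family $\mathcal B\subseteq2^E$ and every $v>0$,
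\[
\Pr\big[f(P)\ge v+2\eps\text{ and }N_n(v)\in\mathcal B\big]\le 2\max_{B\in\mathcal B}\Pr[f(B)\ge\eps/2].
\]
\end{lemma}

\begin{proof}
Draw an independent second realization, with values $x_i'$. Define $f'$ and $f^+$ like $f$, using the values $x_i'$ and $\max(x_i,x_i')$ respectively. The policy always runs on the first realization. Let $B_t=N_t(v)\setminus P_t$ if $N_t(v)\in\mathcal B$, and let $B_t=\emptyset$ otherwise. Let $\sigma$ be the first $t$ with $f^+(B_t)\ge\eps$, or $\infty$ if there is none.

The event in the lemma implies $\sigma<\infty$. Indeed, let $S$ attain $f(P)$, and let $t$ be the first time that $x(S\cap P_t)\ge v$. Then $x(S\cap P_t)\le v+\eps$, so $x(S\setminus P_t)\ge\eps$. Downward closure gives $S\setminus P_t\subseteq N_t(v)$ and $N_t(v)\in\mathcal B$. Hence $f^+(B_t)\ge\eps$.

Now fix $t$ and condition on the first $t$ steps of the policy. Exchanging the two realizations on $E\setminus P_t$ preserves their joint distribution. It leaves $B_0,\dots,B_t$ and the function $f^+$ unchanged, so it preserves the event $\{\sigma=t\}$. Since $B_t\cap P_t=\emptyset$, it exchanges $f(B_t)$ and $f'(B_t)$. On $\{\sigma=t\}$ we have $f(B_t)+f'(B_t)\ge f^+(B_t)\ge\eps$, and therefore
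\[
\Pr[\sigma=t\text{ and }f'(B_t)\ge\eps/2]\ge\tfrac12\Pr[\sigma=t].
\]

The sets $N_t(v)$ increase with $t$, starting from $\emptyset$. Let $B^*$ be the largest of them that belongs to $\mathcal B$. It contains every $B_t$ and depends only on the first realization. Summing over $t$ gives
\[
\tfrac12\Pr[\sigma<\infty]\le\Pr[f'(B^*)\ge\eps/2]\le\max_{B\in\mathcal B}\Pr[f(B)\ge\eps/2].\qedhere
\]
\end{proof}

\section{Shared-Cost Model Delegation}

In this section $c$ denotes the costs that are actually paid, and we inflate the costs in the benchmark. We prove the following form of the main result.

\begin{theorem}\label{thm:core}
Let $\delta\in(0,1]$, let $\I$ be downward closed, and suppose that $\E[Y_i]>(1+\delta)c_i$ for all $i$. Then some shared-cost lottery mechanism for the costs $c$ gives the principal at least $\frac12(\delta/200)^{32}\cdot\opt((1+\delta)c)$.
\end{theorem}

Theorem~\ref{thm:main} follows by applying this to the discounted costs, because $(1+\delta)(1-\delta)\le1$.

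The proof occupies Sections~\ref{sec:ref}--\ref{sec:light}. Set
\[
\eps=\delta/200,\qquad \alpha=\eps^{32},\qquad G=\eps^{19}.
\]
We may assume that the benchmark is positive. Scale all values and costs so that $\opt((1+\delta)c)=2$, and suppose for a contradiction that
\begin{equation}\label{eq:contra}
\text{every mechanism gives the principal less than }\alpha.
\end{equation}
By the tie-breaking rule, this bound holds under every best response.

Delete the elements that are infeasible as singletons or have $\E[X_i]\le(1+\delta)c_i$. This does not change the benchmark. For any remaining $i$, the principal can earn $\E[X_i]$ by accepting every outcome of $i$ and letting the agent pay in full (Lemma~\ref{lem:exhaust}). Hence
\begin{equation}\label{eq:tiny}
c_i\le\E[X_i]<\alpha.
\end{equation}

Call an outcome a \emph{prize} if $Y_i>G$. Call $i$ \emph{heavy} if $\E[Y_i\one\{Y_i>G\}]>(1+\delta/2)c_i$, and \emph{light} otherwise. By Section~\ref{sec:sim}, one of the two classes has optimum $V\ge1$ at the costs $(1+\delta)c$. We restrict $E$ to that class, noting that~\eqref{eq:contra} still holds. Section~\ref{sec:ref} applies to either class, and the next two subsections reach a contradiction for each in turn.

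\subsection{A Reference Policy}\label{sec:ref}

Fix a threshold $\Delta\in[\eps^{30},\eps]$, to be chosen according to the class. Call an outcome \emph{large} if $X_i>\Delta$, and write
\[
x_i=X_i\one\{X_i\le\Delta\},\qquad b_i=\E[X_i\one\{X_i>\Delta\}].
\]
From now on, $f$ and $N_t(v)$ refer to these values $x_i$. Call $i$ \emph{ordinary} if
\[
b_i\le(1+\delta/2)c_i\qquad\text{and}\qquad\E[Y_i\one\{X_i>\Delta\}]\le c_i,
\]
and \emph{special} otherwise. The large outcomes of a special element pay for its probe on behalf of one of the players, so they are easy to delegate.

\begin{lemma}\label{lem:special}
The sum of $b_i$ over the special elements is less than $\eps\Delta$.
\end{lemma}

\begin{proof}
Suppose not. Since $b_i<\alpha\le\eps\Delta$, some set $B$ of special elements has $\eps\Delta\le b(B)\le2\eps\Delta$. The expected number of large outcomes in $B$ is at most $2\eps$. Accept exactly the large singletons from $B$. Let the agent pay in full for $i$ if $\E[Y_i\one\{X_i>\Delta\}]>c_i$, and nothing otherwise.

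By Lemma~\ref{lem:exhaust}, the principal receives a large outcome whenever it is the only one in $B$. This is worth at least $(1-2\eps)b(B)$. The principal pays only for elements with $b_i>(1+\delta/2)c_i$, and so pays at most $(1-\delta/3)b(B)$. The utility is at least $(\delta/3-2\eps)\eps\Delta\ge\eps^2\Delta\ge\alpha$, contrary to~\eqref{eq:contra}.
\end{proof}

Let $\bar b_i=b_i$ for ordinary elements and $\bar b_i=0$ for special ones. We treat ordinary large outcomes as a rebate, and define the \emph{effective cost}
\[
k_i=(1+\delta/2)c_i-\bar b_i\ \ge\ 0.
\]
The slack $\delta$ lets us stop an optimal search early and keep a definite profit.

\begin{lemma}\label{lem:ref}
There is a deterministic policy whose probed set $P$ and value $F=f(P)$ satisfy
\[
F\le1+\eps,\qquad \E[c(P)]\le\frac1{2\eps},\qquad \E[F-k(P)]\ge30\eps.
\]
\end{lemma}

\begin{proof}
Take a deterministic optimal policy for the costs $(1+\delta)c$, and cut it off as soon as $f$ of the probed set reaches $1$. One probe raises $f$ by at most $\Delta$, so $F\le1+\eps$. Write $q=\Pr[F\ge1]$, $C=\E[c(P)]$ and $\Phi=\E[F-k(P)]$.

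The part of the optimal policy's selection that lies in $P$ has expected value at most $\E[F+b(P)]$, by~\eqref{eq:wald}. The rest is a feasible set found by probing fresh elements after the cutoff. Given the history at the cutoff, its expected value net of these later costs is at most $V$. Thus
\[
V\le\E[F+b(P)]-(1+\delta)C+qV.
\]
Using $V\ge1$ and Lemma~\ref{lem:special}, we obtain
\begin{equation}\label{eq:phi}
\Phi\ge1-q+\delta C/2-\eps.
\end{equation}
Since $\Phi\le1+\eps$, this gives $C\le(2+4\eps)/\delta\le1/(2\eps)$.

If $C\ge1/3$, then~\eqref{eq:phi} gives $\Phi\ge\delta/6-\eps\ge30\eps$. If $C<1/3$, then $\Phi\ge q-3C/2\ge q-1/2$. Averaging this with~\eqref{eq:phi} gives $\Phi\ge1/4-\eps/2\ge30\eps$.
\end{proof}

We call this the \emph{reference policy}. For a run with $F\ge3\eps$, put $v=\eps(\lfloor F/\eps\rfloor-2)$ and call $N=N_n(v)$ the set of \emph{neighbors}. For other runs put $N=\emptyset$. For each $i\in N$ fix a \emph{witness} $S_i\subseteq P$, as a function of the run, with
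\begin{equation}\label{eq:witness}
S_i\cup\{i\}\in\I\qquad\text{and}\qquad x(S_i)\ge v\ge\max(\eps,F-3\eps).
\end{equation}
There are at most $1/\eps$ possible values of $v$, and $F\ge v+2\eps$. A union bound over Lemma~\ref{lem:decouple} gives the following.

\begin{corollary}\label{cor:neighbors}
Let $\mathcal B$ be nonempty and downward closed, with $\Pr[f(B)\ge\eps/2]\le3\eps^3$ for all $B\in\mathcal B$. Then $\Pr[F\ge3\eps\text{ and }N\in\mathcal B]\le6\eps^2\le\eps$.
\end{corollary}

\subsection{Heavy Elements: The Agent Pays}\label{sec:heavy}

Suppose that all elements are heavy. Take $\Delta=\eps^{28}$ and $\eta=\eps^{26}$, and write $\pi_i=\Pr[Y_i>G]$. We first show that the neighbors have a fair chance of containing a prize.

\begin{lemma}\label{lem:prizes}
$\Pr[\pi(N)>\eps^3]\ge\eps$.
\end{lemma}

\begin{proof}
Fix $B$ with $\pi(B)\le\eps^3$. Let the agent pay all costs. Accept the solutions in $B$ with $x$-value at least $\eps/2$, and also the singleton prizes in $B$. Lemma~\ref{lem:exhaust} applies because the elements are heavy. If $f(B)\ge\eps/2$ and $B$ contains no prize, the principal receives at least $\eps/2$. So~\eqref{eq:contra} gives
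\[
\Pr[f(B)\ge\eps/2]\le\eps^3+2\alpha/\eps\le3\eps^3.
\]
By Corollary~\ref{cor:neighbors}, $\Pr[F\ge3\eps\text{ and }\pi(N)\le\eps^3]\le\eps$. On the other hand, $\E[F]\ge30\eps$ and $F\le1+\eps$ imply $\Pr[F\ge3\eps]\ge2\eps$.
\end{proof}

The principal can now make the agent deliver value in order to claim a prize.

\begin{proposition}
If all elements are heavy, then~\eqref{eq:contra} is false.
\end{proposition}

\begin{proof}
Let the agent pay all costs, and accept exactly the solutions with $x$-value at least $\theta=\eta\eps/2$. Fix a best response. By~\eqref{eq:contra}, it implements an acceptable solution with probability less than $\alpha/\theta=2\eps^5$.

Consider the following deviation. Whenever the best response would end without an acceptable solution, perform an $\eta$-thinned run of the reference policy, reusing any true outcomes in $A$ that are already known. From that run form
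\[
T=\{i\in N\setminus A:\ x(S_i\cap A)\ge\theta\}.
\]
If no already probed element of $T$ has a prize, probe the others one at a time until a prize appears or $T$ is exhausted. If some $i\in T$ has been seen to have a prize, propose $(S_i\cap A)\cup\{i\}$ with its true outcomes. This solution is feasible, observed and acceptable. Let $Z$ be the value $Y_i$ of the prize used, and let $Z=0$ if the deviation makes no such proposal.

For the analysis, define $T$ whether or not the deviation is triggered. Condition on the hybrid realization and fix $i\in N$. The variable $x(S_i\cap A)$ has mean $\mu\ge\eta\eps=2\theta$ and variance at most $\Delta\mu$. Chebyshev's inequality gives
\[
\Pr[i\notin T]\le\eta+\frac{4\Delta}{\eta\eps}\le5\eps\le\frac14.
\]
By Markov's inequality, $\pi(T)\ge\pi(N)/2$ with conditional probability at least $1/2$. The true outcomes outside $A$ are independent of the thinned run. Hence, by Lemma~\ref{lem:prizes}, $T$ contains a true prize with probability at least
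\[
\frac\eps2\big(1-e^{-\eps^3/2}\big)\ge\frac{\eps^4}8.
\]
It follows that $\E[Z]\ge G(\eps^4/8-2\eps^5)\ge G\eps^4/10$.

The thinned run costs at most $\eta\,\E[c(P)]\le\eps^{25}$ in expectation. The sum of $Y_i\one\{Y_i>G\}$ over the new probes in $T$ is at most $Z$. By heaviness and~\eqref{eq:wald}, those probes cost at most $\E[Z]/(1+\delta/2)\le(1-\delta/3)\E[Z]$ in expectation. The deviation therefore gains at least
\[
\frac\delta3\cdot\frac{G\eps^4}{10}-\eps^{25}\ge\eps^{24}-\eps^{25}>0,
\]
which is impossible for a best response.
\end{proof}

\subsection{Light Elements: Delegation with Stamps}\label{sec:light}

Suppose now that all elements are light, and take
\[
\Delta=\eps^{10},\qquad\eta=\eps^{13},\qquad H=\eps^{-3},\qquad U=\eps^5.
\]
Write $m_i=\E[Y_i\one\{Y_i\le G\}]$. Lightness, the assumption $\E[Y_i]>(1+\delta)c_i$, and~\eqref{eq:tiny} give
\begin{equation}\label{eq:light}
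m_i>\delta c_i/2\ge\eps c_i\qquad\text{and}\qquad\Pr[Y_i>G]\le2c_i/G\le1/2.
\end{equation}
Call a run of the reference policy \emph{good} if $F\ge3\eps$, $c(N)>\eps^4$, and $Y(S_i)\le H$ for all $i\in N$.

\begin{lemma}\label{lem:good}
With probability at most $2\eps$, the run has $F\ge3\eps$ and is not good.
\end{lemma}

\begin{proof}
Fix $B$ with $c(B)\le\eps^4$. Let the principal pay all costs in $B$ and accept the solutions in $B$ with $x$-value at least $\eps/2$. By Lemma~\ref{lem:exhaust} and~\eqref{eq:contra},
\[
(\eps/2)\Pr[f(B)\ge\eps/2]-\eps^4<\alpha.
\]
So $\Pr[f(B)\ge\eps/2]\le3\eps^3$, and Corollary~\ref{cor:neighbors} gives $\Pr[F\ge3\eps\text{ and }c(N)\le\eps^4]\le\eps$.

Next let $\rho$ be the probability that some witness has $Y(S_i)>H$. Let the agent pay all costs, and accept the solutions with $x$-value at least $\eps$. These include all witnesses. A best response implements an acceptable solution with probability less than $\alpha/\eps$. Whenever it would fail to do so, the agent could run the reference policy on the true realization and propose their favorite witness, if there is one. This deviation gains at least $H(\rho-\alpha/\eps)-\E[c(P)]$, which cannot be positive. Thus $\rho\le\alpha/\eps+\eps^2/2\le\eps$.
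\end{proof}

In a good run, obtain $R_i$ from $S_i$ by deleting $i$, if present, and every $j$ with $Y_j>U/2$. This removes at most $2H/U+1$ elements, whose total $x$-value is at most $(2\eps^{-8}+1)\Delta\le\eps$. Put $F'=\max(F-4\eps,0)\in[0,1]$. Then
\begin{equation}\label{eq:pruned}
x(R_i)\ge F',\qquad Y(R_i)\le H,\qquad Y_j\le U/2\ \text{ for all }j\in R_i.
\end{equation}
Lemma~\ref{lem:good} also gives
\begin{equation}\label{eq:goodvalue}
\E[F'\,\one\{\text{the run is good}\}]\ge\E[F]-6\eps.
\end{equation}

A witness may be worth $H$ to the agent, while the neighbors may cost only $\eps^4$ in total. Thinning closes this gap. It scales the expected values and search costs by $\eta$, and leaves almost all neighbors available as stamps.

\begin{proposition}
If all elements are light, then~\eqref{eq:contra} is false.
\end{proposition}

\begin{proof}
We define a random mechanism together with a best response to it, and show that the principal's average utility exceeds $\alpha$.

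\paragraph{Credits.}
Draw the set $A$ and the samples for an $\eta$-thinned run. Independently label each $i\notin A$ as \emph{flat} or \emph{proportional}, with equal probability. All these choices are fixed and public before the agent acts. Define
\[
h_i=\begin{cases}
Y_i\,\one\{X_i>\Delta\}&\text{if $i\in A$ is ordinary},\\
0&\text{if $i\in A$ is special},\\
c_i&\text{if $i\notin A$ is flat},\\
(\eps^4c_i/m_i)\,Y_i\,\one\{Y_i\le G\}&\text{if $i\notin A$ is proportional}.
\end{cases}
\]
In each case $\E[h_i]\le c_i$. Flat stamps cost the principal nothing, and we use them for solutions worth at least $G$ to the agent. For solutions worth less, a flat credit could be too large to redeem, so we use proportional stamps.

\paragraph{Search phase.}
The agent performs the thinned run of the reference policy. If a real probe of an ordinary element shows a large outcome, the agent \emph{aborts} and names that singleton with probability one. If the run finishes and is not good, the agent names the empty lottery. Otherwise the stamp phase begins.

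\paragraph{Stamp phase.}
For $i\in N$ let $u_i=Y(R_i\cap A)$, a sum of observed true values. Call $i$ \emph{eligible} if $i\notin A$ and $u_i\le U$. An eligible $i$ is \emph{matched} if it is flat and $u_i\ge G$, or proportional and $u_i<G$. In terms of the true outcome of $i$, define its weight by
\[
w_i=\frac{h_i}{u_i+Y_i}\quad\text{if $i$ is matched and $h_i>0$},\qquad w_i=0\quad\text{otherwise}.
\]
A flat weight is at most $c_i/G$, and a proportional weight is at most $\eps^4c_i/m_i$. By~\eqref{eq:tiny} and~\eqref{eq:light}, every weight is at most $\eps^3$.

For eligible $i$, let $\bar w_i$ be the mean of $w_i$ over the label and the true outcome of $i$, with $u_i$ held fixed. If $u_i\ge G$, then~\eqref{eq:light} gives $\bar w_i\ge c_i/(4(U+G))$. If $u_i<G$, then $\bar w_i\ge\eps^4c_i/(4G)$. In both cases
\[
\bar w_i\ge\frac{c_i}{8U}\ge\frac{c_i}{\eps^4}\ge p_i,\qquad\text{where }\ p_i=(1-2\eps)\frac{c_i}{c(N)}.
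\]
The agent independently \emph{marks} each eligible $i$ with probability $p_i/\bar w_i$, taken to be zero if $c_i=0$. The agent then probes the marked and matched elements in a fixed order, stopping as soon as their total weight exceeds $1-\eps$ or none is left. The total weight is at most $1-\eps+\eps^3\le1$. Finally, the agent names the lottery that draws $(R_i\cap A)\cup\{i\}$ with probability $w_i$ for each probed stamp $i$, and the empty solution otherwise.

\paragraph{Incentives.}
Each of these solutions is feasible by~\eqref{eq:witness} and consists of observed outcomes. A stamp lottery is balanced because $w_i(u_i+Y_i)=h_i$. All credits observed in the search phase are zero, except possibly that of an outcome that causes an abort. That credit equals the agent's value for the singleton named. So Lemma~\ref{lem:credit} applies. For every fixed choice of $A$, samples and labels, the policy is a best response to the mechanism that sets $c_i'=\E[h_i]$ and offers the lotteries the policy can name.

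\paragraph{Utility from the search phase.}
Let $P$ be the set requested by the full reference run on the hybrid realization, ignoring aborts. Let $Q\subseteq P\cap A$ be the set really probed in the search phase. By~\eqref{eq:wald}, aborts give the principal expected value $\E[\bar b(Q)]$. Since $k_i\ge0$, this phase contributes at least
\begin{equation}\label{eq:part1}
\E[\bar b(Q)-c(Q)]\ge-\E[k(Q)]\ge-\eta\,\E[k(P)].
\end{equation}

\paragraph{Cost of the stamps.}
The principal pays only for proportional stamps. When such a stamp $i$ is probed, its expected weight is at least $\eps^4c_i/(2G)$. The weights of all probed stamps sum to at most $1$. By~\eqref{eq:wald}, the principal's expected payment for stamps is at most
\begin{equation}\label{eq:part2}
2G/\eps^4=2\eps^{15}\le\eta\eps.
\end{equation}

\paragraph{Value of the stamp lottery.}
First condition on $A$ and the hybrid realization, and suppose that the stamp phase is reached. Let $W_i=w_i$ if $i$ is marked, and $W_i=0$ otherwise. Over the labels, marks and true outcomes, the $W_i$ are independent and lie in $[0,\eps^3]$. For eligible $i$ we have $\E[W_i]=p_i$. The sum $\sum_{j\ne i}W_j$ has mean at most $1-2\eps$ and variance at most $\eps^3$, so it exceeds $1-\eps$ with probability at most $\eps$. This sum is independent of $W_i$, and when it is at most $1-\eps$ the agent does not stop before $i$. Hence each eligible $i$ receives expected weight at least
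\begin{equation}\label{eq:weight}
(1-\eps)p_i\ge(1-3\eps)\,c_i/c(N)
\end{equation}
in the final lottery. This lower bound does not depend on $A$, which is the purpose of the marks.

Now condition only on a hybrid realization whose run is good. Let $M$ be the number of ordinary elements of $P$ with large outcomes. Fix $i\in N$ and $j\in R_i$ with $x_j>0$. Then $j\neq i$, and $j$ is not one of those $M$ elements. Given $j\in A$, the stamp phase is reached with $i$ eligible unless one of the following occurs:
\begin{itemize}
\item $i\in A$, which has probability $\eta$;
\item one of the $M$ elements lies in $A$, which has probability at most $\eta M$;
\item $Y((R_i\setminus\{j\})\cap A)>U/2$, which has probability at most $2\eta H/U=2\eps^5$ by Markov's inequality.
\end{itemize}
Here we used~\eqref{eq:pruned}. The three probabilities sum to at most $\eps+\eta M$. We multiply~\eqref{eq:weight} by $x_j$ and by the probability that $j\in A$ and none of these events occurs, and then sum over $i$ and $j$. This shows that the conditional expected value of the stamp lottery to the principal is at least
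\[
(1-3\eps)\max(1-\eps-\eta M,0)\sum_{i\in N}\frac{c_i}{c(N)}\,\eta\,x(R_i)\ \ge\ \eta\,(F'-4\eps-\eta M).
\]
By~\eqref{eq:wald} and Lemma~\ref{lem:ref}, $\E[M]\le\E[\bar b(P)]/\Delta\le1/(\eps\Delta)$, so $\eta\,\E[M]\le\eps$. Together with~\eqref{eq:goodvalue}, this bounds the expected value of the stamp lottery from below by
\begin{equation}\label{eq:part3}
\eta\,(\E[F]-11\eps).
\end{equation}

\paragraph{Conclusion.}
By~\eqref{eq:part1}, \eqref{eq:part2}, \eqref{eq:part3} and Lemma~\ref{lem:ref}, the principal's average utility is at least
\[
\eta\big(\E[F-k(P)]-12\eps\big)\ge18\eps^{14}>\alpha.
\]
Some fixed choice of $A$, samples and labels does at least as well as the average, contradicting~\eqref{eq:contra}.
\end{proof}

Both classes lead to a contradiction. Some mechanism therefore earns at least $\alpha$ against a benchmark of $2$, which proves Theorem~\ref{thm:core}.

\subsection{Delegation without a Discount}

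The theorem also covers undiscounted instances whose margins are not too thin.

\begin{corollary}\label{cor:nodiscount}
Let $\delta\in(0,1]$ and let $\I$ be downward closed. Suppose that $\E[Y_i]>(1+\delta)c_i$ for all $i$, and that some optimal non-delegated policy has expected cost at most $\opt(c)/(2\delta)$. Then some shared-cost lottery mechanism earns at least $\frac14(\delta/200)^{32}\cdot\opt(c)$ with no discount.
\end{corollary}

\begin{proof}
Running that policy at the costs $(1+\delta)c$ shows that $\opt((1+\delta)c)\ge\opt(c)/2$. Apply Theorem~\ref{thm:core}.
\end{proof}

\section{Standard Model Impossibility}

Our mechanisms sometimes charge the agent nothing for a probe. If the agent's share must stay bounded away from zero, no constant is possible. Bechtel, Dughmi and Patel proved a bound of $O(1/\sqrt n)$ in the undiscounted standard model for lotteries supported on one nonempty solution~\cite[Proposition~A.1]{BDP}. A short argument handles all lotteries and any fixed discount below $1$.

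\begin{proposition}\label{prop:standard}
For every $n$ there is an instance with $n$ elements and a $1$-uniform matroid constraint that has the following property. If the agent pays at least a fraction $s>0$ of each undiscounted cost, then every lottery mechanism gives the principal at most $\frac{8}{sn}\opt(c)$, even if the principal pays nothing.
\end{proposition}

\begin{proof}
Let $c_i=1$ and $Y_i=2$. Let $X_i=2n$ with probability $1/n$, and $X_i=0$ otherwise. Probing until a positive value appears earns $1$ per probe in expectation, so $\opt(c)\ge n(1-(1-1/n)^n)\ge n/2$. Under any mechanism, the agent receives value at most $2$ and can secure utility $0$. A best response therefore makes at most $2/s$ probes in expectation. By~\eqref{eq:wald}, the principal receives at most $4/s$.
\end{proof}

\section{Open Questions}

\begin{itemize}
\item Do shared-cost lottery mechanisms achieve a constant for all downward-closed constraints with no discount? Our proof needs the slack in Lemma~\ref{lem:ref}, and also slack between $\E[Y_i]$ and $c_i$.
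\item Does Theorem~\ref{thm:main} hold for deterministic mechanisms? Only the stamp mechanism of Section~\ref{sec:light} uses lotteries.
\item Does it hold for lottery mechanisms in the free-agent model, or without favorable tie-breaking?
\item What is the best dependence on $\delta$, and for which constraints can the mechanisms be computed efficiently?
\end{itemize}

\end{document}
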